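\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\pP}{\mathsf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\ges}{\gtrsim}
\DeclareMathOperator{\Var}{Var}
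\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1. #2.}}

\title[Limit laws over two random point sets]{Limit laws for the travelling salesperson and related problems over two random point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the fluctuations of the bipartite travelling salesperson problem over two samples of $n$ uniform points in $[0,1]^d$, when an edge costs its squared length. For $d=2,3$ the centred cost converges in law, without normalization, to an explicit non-Gaussian variable. For $d=4$ it satisfies a central limit theorem with variance $\pi^{-2}\log n$, and for $d\ge5$ its variance has exact order $n^{1-4/d}$. Analogous statements hold for the assignment problem and for minimum $\kappa$-factors, connected or not.

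All these problems turn out to have the same large-scale fluctuations, those of the Coulomb energy of the two samples. The proof combines a Poincar\'e inequality for symmetric functions with moment bounds for the edges of an optimal solution.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the bipartite travelling salesperson problem (TSP) one is given $n$ red and $n$ blue points in $\R^d$, and looks for the cheapest cycle through all of them whose colours alternate. An edge costs the $p$-th power of its length. The problem is NP-hard. Its closest tractable relative is the assignment problem, where the cycle is replaced by a perfect matching.

For random points, the study of the leading order of such costs goes back to Beardwood, Halton and Hammersley \cite{BHH} in the case of one colour, and to Ajtai, Koml\'os and Tusn\'ady \cite{AKT} for the planar assignment problem. Barthe and Bordenave \cite{BB} proved a law of large numbers at scale $n^{1-p/d}$ for a class of bipartite problems which includes the TSP, for uniform points and $p<d/2$. Goldman and Trevisan \cite{GT} reached the range $1\le p<d$, $d\ge3$, by using the assignment problem to pay for the local imbalance between the colours. For $p=d=2$ this imbalance dominates. The expected assignment cost is then asymptotic to $\frac1{2\pi}\log n$, as predicted in \cite{CLPS} and proved in \cite{AST}, and the TSP costs twice as much to leading order \cite{CCDM}.

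Much less is known about the deviations of the cost from its mean. For the quadratic transport cost on the flat torus, they were recently determined by Feng and Mordant \cite{FM} for $d\in\{2,3,4\}$ and by Feng \cite{Feng} for $d\ge5$. The critical role of dimension four appears in these works. Optimal transport is a linear program, so that dual potentials and a regularity theory are available for it. For the bipartite TSP in dimension $d\ge2$, the only results on fluctuations that we know are concentration inequalities \cite{GT,DMT}. When $p=2$ and $d\ge3$, the argument of \cite[Proposition 5.3]{GT} bounds the variance by a multiple of $n^{1-2/d}$.

In this paper we find, for $p=2$, the order of the variance in every dimension $d\ge 2$, and the limit law for $d\le4$. The comparison with the assignment problem, which is an inequality in \cite{CCDM,GT}, becomes an asymptotic identity at the level of fluctuations.

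\subsection{Main result}
We consider problems $\pP$ whose feasible solutions are $\kappa$-regular bipartite graphs, under the assumptions \ref{A1}--\ref{A3} of Section \ref{sec:cop}. These cover the assignment problem ($\kappa=1$), the TSP ($\kappa=2$), the $\kappa$-factor problem and the connected $\kappa$-factor problem. Let $(X_i)_{i\ge1}$, $(Y_j)_{j\ge1}$ be independent and uniform on $[0,1]^d$, and set
\[
\cC_n=\cC_n^{\pP}=\min_{G}\sum_{(i,j)\in G}|X_i-Y_j|^2,
\]
where $G$ runs over the feasible solutions on the first $n$ points of each colour. We write $\N=\{0,1,2,\dots\}$.

\begin{theorem}\label{thm:main}
Let $\pP$ satisfy \ref{A1}, \ref{A2} and \ref{A3}, and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $d\in\{2,3\}$, then
\[
\cC_n-\EE\cC_n\ \longrightarrow\ \frac{2\kappa}{\pi^2}\sum_{m\in\N^d\setminus\{0\}}\frac{\xi_m^2-1}{|m|^2}\qquad\text{in law,}
\]
where the $\xi_m$ are independent standard Gaussian variables. Moreover, $\Var\cC_n\to 8\kappa^2\pi^{-4}\sum_{m}|m|^{-4}$.
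\item If $d=4$, then $\Var\cC_n/\log n\to\kappa^2/(4\pi^2)$ and
\[
\frac{\cC_n-\EE\cC_n}{\sqrt{\log n}}\ \longrightarrow\ \mathcal N\Big(0,\frac{\kappa^2}{4\pi^2}\Big)\qquad\text{in law.}
\]
\item If $d\ge5$, then $n^{4/d-1}\Var\cC_n$ is eventually bounded above and below by positive constants.
\end{enumerate}
\end{theorem}

The limit in (i) has a positive third cumulant, so it is not Gaussian. In (i) and (ii) the problem enters only through the degree $\kappa$. This is explained by our second theorem. Let $(f_m)_{m\in\N^d}$ be the orthonormal basis of $L^2([0,1]^d)$ with $f_m(z)$ proportional to $\prod_\ell\cos(\pi m_\ell z_\ell)$, and define the truncated Coulomb energy
\begin{equation}\label{eq:H}
\cH_n=\frac1n\sum_{0<\pi|m|\le n^{1/d}}\frac{1}{\pi^2|m|^2}\Big(\sum_{i=1}^n \big(f_m(X_i)-f_m(Y_i)\big)\Big)^2 .
\end{equation}
Throughout the paper, $\Theta=\log n$ if $d=2$ and $\Theta=1$ if $d\ge3$.

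\begin{theorem}\label{thm:coulomb}
Let $d\ge2$ and let $\pP$ satisfy \ref{A1}, \ref{A2} and \ref{A3}. Then
\[
\Var(\cC_n-\kappa\cH_n)\les n^{1-\frac4d}\,\Theta^5 .
\]
\end{theorem}

Applying this to two problems eliminates $\cH_n$.

\begin{corollary}
Let $\mathsf T_n$ and $\mathsf M_n$ be the costs of the TSP and of the assignment problem on the same points. Then $\Var(\mathsf T_n-2\mathsf M_n)\les n^{1-4/d}\Theta^5$. In particular, for $d\in\{2,3,4\}$ the correlation between $\mathsf T_n$ and $\mathsf M_n$ tends to one.
\end{corollary}

We also obtain information on the optimal solution $G_n$, which is a.s.\ unique.

\begin{theorem}\label{thm:solution}
Let $\pP$ satisfy \ref{A1}, \ref{A2} and \ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge3$, then for every $q>2$,
\[
\EE\sum_{(i,j)\in G_n}|X_i-Y_j|^q\les_q n^{1-\frac qd}.
\]
\item Let $d\in\{2,3\}$ and $W\in C_c^\infty((0,1)^d;\R^d)$. Let $\psi$ be the mean-zero solution of $\Delta\psi=\dive W$ with null Neumann conditions. Then
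\[
\frac1{\sqrt n}\sum_{(i,j)\in G_n}(Y_j-X_i)\cdot W(X_i)\ \longrightarrow\ \mathcal N\Big(0,2\kappa^2\int_{[0,1]^d}\psi^2\Big)\qquad\text{in law.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For the assignment problem, Theorem \ref{thm:main} is a counterpart on the cube of results in \cite{FM,Feng}; our main concern is with the other problems. Theorem \ref{thm:solution}(i) contains the case $p=2$ of \cite[Conjecture 1.1]{DMT}. Goldman, Koch and Trevisan \cite{GKT} proved that conjecture for matchings with $p\ge2$, on the torus and up to powers of $\log n$. We could not afford such a loss when $d=4$. Theorem \ref{thm:solution}(ii) is an analogue of a theorem of Goldman and Huesmann \cite{GH} on the displacement in optimal matching.
\end{remark}

\subsection{Comments on the proof technique}
Rescale the cube to have side $L=n^{1/d}$. The usual Poincar\'e inequality bounds a variance by $L^2$ times the mean square gradient. Our first observation (Proposition \ref{prop:poincare}) is that, for a \emph{symmetric} function of the points, the factor $L^2$ is needed only in the directions in which all points follow one smooth gradient field $\nabla\psi$. The proof uses the dimension-free $H^2$ estimate on configuration space. Giunti, Gu and Mourrat \cite{GGM} used that estimate to prove a related multiscale Poincar\'e inequality for particle systems.

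The second observation is that the derivative of the cost in such a direction can be computed without knowing the optimal graph. If the red points move along $\nabla\psi$, it equals
\[
-2\sum_{(i,j)\in G}(y_j-x_i)\cdot\nabla\psi(x_i)\approx-2\sum_{(i,j)\in G}\big(\psi(y_j)-\psi(x_i)\big)=2\kappa\sum_{i}\big(\psi(x_i)-\psi(y_i)\big),
\]
because $G$ is $\kappa$-regular. To leading order, $\kappa$ times the Coulomb energy has the same derivative, so the difference of the two is almost constant in all the dangerous directions. The choice of $\cH_n$ comes from the ansatz of \cite{CLPS}, and the computation resembles the loop equations for Coulomb gases, see e.g.\ \cite{LS}.

To control the Taylor remainder we need high moments of the edge lengths. Here we use a third observation: the map sending a red point to the barycentre of its blue neighbours is cyclically monotone. This supplies a convex potential even when $\pP$ is NP-hard. Exchanges of two or three edges show that most edges follow the gradient of this potential, and we then prove a Calder\'on--Zygmund estimate for it. This part is inspired by the large-scale regularity theory of optimal transport \cite{GHO,GKT}, by the Lipschitz minimal radius of \cite{GNO}, and by the edge-to-energy bounds of \cite{DMT}. It does not use results from these works.

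\subsection{Further questions and conjectures}
\begin{enumerate}[label=\emph{\arabic*}.]
\item We expect a central limit theorem for the TSP when $d\ge5$, but do not prove one. In that range the remainder in Theorem \ref{thm:coulomb} is no longer known to be negligible.
\item The cancellation above uses $p=2$. For other exponents and $d=3$ we conjecture the same limit law, up to a normalization depending on $p$ and $\pP$.
\item For a density $\rho$ on a smooth connected domain, the numbers $\pi^2|m|^2$ should be replaced by the Neumann eigenvalues of $-\rho^{-1}\dive(\rho\nabla\,\cdot\,)$.
\item The bounded degree spanning trees of \cite{GT} are not regular graphs. If degree three is allowed they can absorb an imbalance locally, and we expect no Coulomb term.
\end{enumerate}

\subsection{Structure of the paper}
Section \ref{sec:notation} fixes notation and lists the known results that we use. Section \ref{sec:cop} contains the assumptions, the examples and the optimality conditions. The Poincar\'e inequality is proved in Section \ref{sec:poincare} and the three theorems in Section \ref{sec:proof}. Their proofs use a deterministic bound on the edges, which is established in Section \ref{sec:edges}.

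\section{Notation and preliminary results}\label{sec:notation}

\subsection{General notation}
We write $A\les B$ if $A\le CB$, where $C$ depends only on $d$, on $\pP$ and on exponents that have been fixed. Further dependences appear as subscripts, and $A\sim B$ means $A\les B\les A$. Balls are closed, and $\lambda B$ is the ball concentric with $B$ with $\lambda$ times its radius. The integer $n$ is always large.

Except in Sections \ref{sec:laws} and \ref{sec:flux}, we dilate the points so that they lie in
\[
Q=[0,L]^d,\qquad L=n^{1/d}.
\]

\subsection{Reflections and Fourier series}
Let $\Gamma$ be the group generated by the reflections in the faces of $Q$. The cubes $gQ$, $g\in\Gamma$, tile $\R^d$. We extend functions on $Q$ to $\Gamma$-invariant functions, which are $2L$-periodic and even in each coordinate.

On $Q$ we index the cosine basis by the frequency $k=\pi m/L$. Thus the $f_k$ are orthonormal for the uniform probability on $Q$, and $-\Delta f_k=|k|^2f_k$, $|f_k|\les1$, $|\nabla f_k|\les|k|$. We set
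\[
\Lambda=\{k\in(\pi/L)\N^d:\ 0<|k|\le1\}.
\]
Counting lattice points gives
\begin{equation}\label{eq:sums}
\sum_{k\in\Lambda}|k|^{-1}\les n,\qquad \sup_{z\in\R^d}\ \sum_{\substack{l\in(\pi/L)\Z^d\setminus\{0\}\\ |l-z|\le1}}|l|^{-2}\les n\Theta .
\end{equation}

\subsection{Optimal transport}
A \emph{system of cells} for $\x=(x_i)_{i=1}^n\subseteq Q$ is a partition $(A_i)_{i=1}^n$ of $Q$, up to null sets, into sets of volume one. The \emph{range} of the point $x_i$ is
\[
a_i=1+\sup_{z\in A_i}|z-x_i| .
\]
For a second family $\y$ we use the notation $A_j'$, $a_j'$.

Let $\mathsf W^s$ be the optimal transport cost for $|x-y|^s$. For independent uniform points in $Q$ and every $s\ge1$, it is known that
\[
\EE\,\mathsf W^s\Big(\sum_{i=1}^n\delta_{X_i},\,\mathbf 1_Q\,dz\Big)\les n\Theta^{s/2},
\]
see \cite{AKT,Le} for $d=2$ and \cite[Proposition 6.1]{GT} for $d\ge3$. Split $Q$ into $n$ sets of unit volume and diameter $\les1$, for instance along a Hilbert curve, and choose a point in each set. Match these points optimally to the $X_i$. By Birkhoff's theorem and the triangle inequality, we obtain for each $s$ a system of cells with
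\begin{equation}\label{eq:cells}
\EE\sum_{i=1}^n a_i^s\les n\Theta^{s/2}.
\end{equation}

\subsection{Convex functions}
The Laplacian of a convex function is a nonnegative measure. It controls the oscillation of the subdifferential.

\begin{lemma}\label{lem:convex}
If $\Phi:\R^d\to\R$ is convex, then for all $z\in\R^d$ and $t>0$,
\[
\diam\partial\Phi(B(z,3t))\les t^{1-d}\,\Delta\Phi(B(z,8t)).
\]
\end{lemma}

\begin{proof}
After subtracting an affine function, $\Phi\ge0=\Phi(z)$. Let $M(s)$ be the mean of $\Phi$ on $\partial B(z,s)$. The subgradients on $B(z,3t)$ are bounded by $t^{-1}\sup_{B(z,4t)}\Phi$, which is $\les t^{-1}M(8t)$ by subharmonicity. Since $M$ is convex and $M(0)=0$, the divergence theorem gives $M(s)\le sM'(s+)\les s^{2-d}\Delta\Phi(B(z,s))$.
\end{proof}

\subsection{Degenerate $U$-statistics}
For $d=4$ we use the following result of Hall \cite[Theorem 1]{Hall}.

\begin{theorem}\label{thm:hall}
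Let $(Z_i)$ be i.i.d.\ and let $h_n$ be bounded symmetric kernels with $\EE h_n(z,Z_1)=0$ for all $z$. Put $\bar h_n(z,z')=\EE[h_n(z,Z_1)h_n(z',Z_1)]$. If
\[
\frac{\EE\bar h_n(Z_1,Z_2)^2+n^{-1}\EE h_n(Z_1,Z_2)^4}{(\EE h_n(Z_1,Z_2)^2)^2}\to0,
\]
then $\sum_{1\le i<j\le n}h_n(Z_i,Z_j)$, divided by its standard deviation, converges in law to $\mathcal N(0,1)$.
\end{theorem}

\section{Combinatorial optimization problems over regular bipartite graphs}\label{sec:cop}

\subsection{Combinatorial problems}
We identify a bipartite graph on $n$ red and $n$ blue vertices with its set of edges $(i,j)$, where $i$ is red and $j$ is blue. Multiple edges are not allowed. A problem $\pP$ consists of a nonempty family $\cF_n$ of such graphs, the feasible solutions, for every large $n$. We assume the following.

\begin{enumerate}[label=A\arabic*]
\item\label{A1} \emph{(symmetry)} The family $\cF_n$ is invariant under permutations of the red vertices, permutations of the blue vertices, and exchange of the colours.
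\item\label{A2} \emph{(regularity)} There is $\kappa\ge1$ such that all $2n$ vertices have degree $\kappa$ in every $G\in\cF_n$.
\item\label{A3} \emph{(exchange)} There is $\mathsf c$, independent of $n$, with the following property. Let $G\in\cF_n$, $(i,j)\in G$, and $F\subseteq G$ with $|F|\ge\mathsf c$. Then one of the two operations below gives a feasible solution, for a suitable choice of one or two distinct edges $(i_1,j_1),(i_2,j_2)\in F\setminus\{(i,j)\}$:
\begin{enumerate}[label=(\alph*)]
\item replace $(i,j),(i_1,j_1)$ by $(i,j_1),(i_1,j)$;
\item replace $(i,j),(i_1,j_1),(i_2,j_2)$ by $(i,j_1),(i_1,j_2),(i_2,j)$.
\end{enumerate}
\end{enumerate}

Given $\x,\y\subseteq Q$ and an edge $e=(i,j)$, we write $x_e=x_i$, $y_e=y_j$, $v_e=y_e-x_e$, and also $A_e=A_i$, $a_e=a_i$. The cost is
\[
\sC(\x,\y)=\min_{G\in\cF_n}\sum_{e\in G}|v_e|^2 .
\]
It is a minimum of finitely many distinct polynomials. Hence it is Lipschitz, and for almost every $(\x,\y)$ the optimal $G$ is unique and
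\begin{equation}\label{eq:grad}
\nabla_{x_i}\sC=-2\kappa u_i,\qquad\text{where}\quad u_i=\bar y_i-x_i,\quad \bar y_i=\frac1\kappa\sum_{j:(i,j)\in G}y_j .
\end{equation}

\subsection{Examples}
In the $\kappa$-factor problem every $\kappa$-regular graph is feasible, and $\kappa=1$ gives the assignment problem. In the connected $\kappa$-factor problem, with $\kappa\ge2$, the graph must also be connected, and $\kappa=2$ gives the TSP.

\begin{lemma}
These problems satisfy \ref{A1}, \ref{A2} and \ref{A3}.
\end{lemma}

\begin{proof}
Only \ref{A3} needs an argument. Given an edge, at most $2\kappa^2$ edges have an endpoint equal or adjacent to one of its endpoints. Thus, with $\mathsf c=4\kappa^2+1$, we can choose $e_1=(i_1,j_1)$ and $e_2=(i_2,j_2)$ in $F$ that form an induced matching with $e=(i,j)$. All operations (a) and (b) on these edges produce simple $\kappa$-regular graphs. This settles the $\kappa$-factor problem.

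Now let $G$ be connected and $\kappa\ge2$. Then $G$ has no bridge: counting the edges on one side of a bridge from each colour would show that $\kappa$ divides $1$. Suppose that (a) with $e_1$ disconnects the graph. Then $G\setminus\{e,e_1\}$ has exactly two components, each of $e,e_1$ joins them, and $j_1$ lies in the component of $i$.

Suppose that the same happens with $e_2$. Then $e_1$ and $e_2$ are bridges of $G\setminus\{e\}$ which separate $i$ from $j$. So $G\setminus\{e,e_1,e_2\}$ has three components, arranged in a chain. After possibly exchanging the names of $e_1$ and $e_2$, they contain $\{i,j_2\}$, $\{i_2,j_1\}$ and $\{i_1,j\}$ respectively. The new edges $(i,j_1)$ and $(i_1,j_2)$ of operation (b) join the first component to the other two.
\end{proof}

\subsection{Optimality conditions}
Fix $\x,\y\subseteq Q$ and an optimal $G$. The \emph{reflected configuration} consists of one labelled copy, for each $g\in\Gamma$, of the images under $g$ of all points, cells, edges and barycentres.

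\begin{lemma}\label{lem:opt}
The reflected configuration has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There is a $\Gamma$-invariant function $\varphi$ such that $\Phi(z)=\frac12|z|^2+\varphi(z)$ is convex and $\bar y_i\in\partial\Phi(x_i)$ for every red point. In particular, $(\bar y_i-\bar y_{i'})\cdot(x_i-x_{i'})\ge0$.
\item There is $C_1\les1$ with the following property. Let $e$ be an edge and let $F$ be a set of at least $C_1(1+s/L)^d$ edges whose red endpoints lie in a ball of radius $s$. Then there are $e_1,e_2\in F$, possibly equal, with
\begin{equation}\label{eq:mono}
(x_{e_2}-x_e)\cdot(y_{e_1}-y_e)\ge-|x_{e_1}-x_{e_2}|\,|y_{e_1}-y_{e_2}| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \ref{A1} we may give the neighbours of $i$ to $\tau(i)$, for any permutation $\tau$. The cost changes by
\[
\kappa\sum_i\big(|x_{\tau(i)}-\bar y_i|^2-|x_i-\bar y_i|^2\big).
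\]
So the identity is an optimal assignment between $(x_i)$ and $(\bar y_i)$. By linear programming duality there are numbers with $\alpha_i+\beta_j\le\frac12|x_i-\bar y_j|^2$, and equality for $i=j$. Put
\[
\varphi(z)=\max_{j\le n,\ g\in\Gamma}\Big(\beta_j-\frac12|z-g\bar y_j|^2\Big).
\]
Then $\Phi$ is a maximum of affine functions with slopes $g\bar y_j$. The map folding $\R^d$ onto $Q$ is $1$-Lipschitz, so $|x_i-g\bar y_j|\ge|x_i-\bar y_j|$. At $z=x_i$ the maximum is therefore attained for $j=i$ and $g=\mathrm{id}$. The other copies follow by invariance.

(ii) Suppose first that $e$ and at least $\mathsf c$ edges of $F$ belong to the original copy. Operation (b) changes the cost by
\[
2(x_{e_2}-x_e)\cdot(y_{e_1}-y_e)+2(x_{e_1}-x_{e_2})\cdot(y_{e_1}-y_{e_2}),
\]
and operation (a) by the same expression with $e_2=e_1$. Thus \eqref{eq:mono} follows from \ref{A3}.

In general we may still assume that $e$ is in the original copy. The ball meets $\les(1+s/L)^d$ copies of $Q$, so $F\supseteq gF_0$ for some $g\in\Gamma$ and some $F_0\subseteq G$ with $|F_0|\ge\mathsf c$. It remains to check that
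\[
(gx'-x)\cdot(gy'-y)\ge(x'-x)\cdot(y'-y)\qquad\text{for }x,y,x',y'\in Q.
\]
This holds coordinate by coordinate. In a coordinate where $g$ is not the identity, the two factors on the left have the same sign, and their moduli are at least those of the factors on the right.
\end{proof}

\subsection{Edge lengths}
In Section \ref{sec:edges} we deduce the following bound from Lemma \ref{lem:opt}.

\begin{proposition}\label{prop:edges}
Let $q>2$. For all $\x,\y\subseteq Q$, all systems of cells and every optimal $G$,
\[
\sum_{e\in G}|v_e|^q\les\sum_{i=1}^n\big(a_i^{q+d}+(a_i')^{q+d}\big).
\]
\end{proposition}

For random points, \eqref{eq:cells} then gives
\begin{equation}\label{eq:moments}
\EE\sum_{e\in G}|v_e|^q\les n\Theta^{(q+d)/2}.
\end{equation}
After rescaling, this proves Theorem \ref{thm:solution}(i).

\section{A Poincar\'e inequality for symmetric functions}\label{sec:poincare}

For a Lipschitz function $F$ on $Q^n$, let $\nabla_iF$ be its gradient in the $i$-th point. Set
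\[
D_kF(\x)=\sum_{i=1}^n\nabla_iF(\x)\cdot\nabla f_k(x_i).
\]

\begin{proposition}\label{prop:poincare}
Let $d\ge2$ and let $F:Q^n\to\R$ be Lipschitz and invariant under permutations of the points. For independent uniform points $X_1,\dots,X_n$ in $Q$,
\begin{equation}\label{eq:poincare}
\Var F\les\Theta\,\EE\sum_{i=1}^n|\nabla_iF|^2+\frac1n\sum_{k\in\Lambda}\frac{\EE(D_kF)^2}{|k|^4}.
\end{equation}
\end{proposition}

\begin{proof}
\step{1}{The Poisson equation on $Q^n$}
Let $V=\Var F$. Using cosine series, solve $-\Delta U=F-\EE F$ on $Q^n$ with null Neumann conditions and $\EE U=0$. The solution is symmetric, and its even periodic extension is in $H^2$. Parseval's identity gives
\[
V=\EE\sum_i\nabla_iF\cdot\nabla_iU,\qquad V=\sum_{i,j}\EE|\nabla_i\nabla_jU|^2 .
\]
By symmetry,
\begin{equation}\label{eq:hessian}
\EE|\nabla_1^2U|^2\le\frac Vn,\qquad \EE|\nabla_1\nabla_2U|^2\le\frac V{n(n-1)} .
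\end{equation}

\step{2}{A common potential for all the points}
Expand $U$ in its first variable, as $U(\x)=\sum_kf_k(x_1)U_k(x_2,\dots,x_n)$. Let $X^{(j)}$ be the sample with $X_j$ removed, and define the random functions
\[
\psi^{(j)}(z)=\sum_{k\in\Lambda}f_k(z)U_k(X^{(j)}),\qquad \psi=\frac1n\sum_{j=1}^n\psi^{(j)}=\sum_{k\in\Lambda}\psi_kf_k .
\]
Jensen's inequality and \eqref{eq:hessian} imply
\begin{equation}\label{eq:psi}
\EE\sum_{k\in\Lambda}|k|^4\psi_k^2\le\sum_k|k|^4\,\EE U_k^2\le\frac Vn .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\EE|\nabla_1U-\nabla\psi(X_1)|^2\les\frac{\Theta V}n .
\end{equation}
By convexity and symmetry it suffices to prove this with $\psi^{(1)}$ and with $\psi^{(2)}$ in place of $\psi$. For the first,
\[
\EE|\nabla_1U-\nabla\psi^{(1)}(X_1)|^2=\sum_{|k|>1}|k|^2\,\EE U_k^2\le\frac Vn .
\]

For the second, condition on $X_3,\dots,X_n$ and put
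\[
g(s,t)=\sum_{k\in\Lambda}\nabla f_k(s)\,U_k(t,X_3,\dots,X_n).
\]
Let $g^0$ be $g$ minus its mean over $t$. Then
\[
\nabla\psi^{(1)}(X_1)-\nabla\psi^{(2)}(X_1)=g^0(X_1,X_2)-g^0(X_1,X_1).
\]
Write $g^0(s,t)=\sum_{k,l} g_{k,l}\exp(\mathrm i(k\cdot s+l\cdot t))$, with $k,l\in(\pi/L)\Z^d$, $|k|\le1$ and $l\ne0$. Let $\mathcal E=\sum_{k,l}|l|^2|g_{k,l}|^2$ be the mean square of $\nabla_tg$. Since $|g^0|$ is even in every coordinate, its averages over $Q$ and over a period agree. The mean square of $g^0(s,t)$ is thus at most $L^2\mathcal E\le n\mathcal E$. By Cauchy--Schwarz and \eqref{eq:sums}, the mean square of $g^0(s,s)$ is
\[
\sum_{k'}\Big|\sum_{k+l=k'}g_{k,l}\Big|^2\le\sum_{k'}\Big(\sum_{l\ne0,\ |l-k'|\le1}|l|^{-2}\Big)\sum_{k+l=k'}|l|^2|g_{k,l}|^2\les n\Theta\,\mathcal E .
\]
Finally $\EE\mathcal E\le\EE|\nabla_1\nabla_2U|^2\les V/n^2$. This proves \eqref{eq:claim}.

\step{3}{Conclusion}
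We have
\[
V=\EE\sum_i\nabla_iF\cdot\big(\nabla_iU-\nabla\psi(X_i)\big)+\EE\sum_{k\in\Lambda}\psi_k\,D_kF .
\]
By symmetry, \eqref{eq:claim} holds for every index $i$. Together with \eqref{eq:psi} and Cauchy--Schwarz, this yields
\[
V\les\Big(\Theta V\,\EE\sum_i|\nabla_iF|^2\Big)^{1/2}+\Big(\frac Vn\sum_{k\in\Lambda}|k|^{-4}\,\EE(D_kF)^2\Big)^{1/2},
\]
which is \eqref{eq:poincare}.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Reduction to the Coulomb energy}

\begin{proof}[Proof of Theorem \ref{thm:coulomb}]
In $Q$, the cost is $\sC=L^2\cC_n$, and \eqref{eq:H} becomes
\[
\sH=L^2\cH_n=\frac1n\sum_{k\in\Lambda}\frac{\sigma_k^2}{|k|^2},\qquad\sigma_k=\sum_{i=1}^n\big(f_k(X_i)-f_k(Y_i)\big).
\]
We must show that $\sR=\sC-\kappa\sH$ has variance $\les n\Theta^5$. The variance tensorizes over the two samples, and $\sR$ is invariant under their exchange. So it is enough to apply Proposition \ref{prop:poincare} to the red points, conditionally on the blue ones, and to bound the expectation of the right-hand side of \eqref{eq:poincare}.

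\step{1}{The gradient}
Let $K(s,t)=\frac1n\sum_{l\in\Lambda}|l|^{-2}f_l(s)f_l(t)$ and $K_0(s)=K(s,s)$. We write $\nabla_1K$ for the gradient in $s$. By \eqref{eq:sums},
\begin{equation}\label{eq:K}
|K_0|\les\Theta,\qquad|\nabla_1K|+|\nabla K_0|\les1,\qquad\EE|\nabla_1K(X_1,X_2)|^2\les\frac\Theta n .
\end{equation}
We have
\begin{equation}\label{eq:gradH}
\nabla_i\sH=2\sum_{j=1}^n\big(\nabla_1K(X_i,X_j)-\nabla_1K(X_i,Y_j)\big).
\end{equation}
Given $X_i$, the terms other than $\nabla_1K(X_i,X_i)$ are independent and centred. Hence $\EE|\nabla_i\sH|^2\les\Theta$. By \eqref{eq:grad} and \eqref{eq:moments} with $q=4$,
\begin{equation}\label{eq:meancost}
\EE\sum_i|\nabla_i\sC|^2\les\EE\sC\les n\Theta^3 .
\end{equation}
The first term in \eqref{eq:poincare} is therefore $\les n\Theta^4$.

\step{2}{The cancellation}
For a smooth function $\psi$ let
\[
T(\psi)=\sum_{e\in G}\big(\psi(y_e)-\psi(x_e)-\nabla\psi(x_e)\cdot v_e\big).
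\]
By \eqref{eq:grad} and \ref{A2},
\[
D_k\sC=-2\sum_{e\in G}v_e\cdot\nabla f_k(x_e)=2\kappa\sigma_k+2T(f_k).
\]
For $k\in\Lambda$, the mean over $s$ of $\nabla f_k(s)\cdot\nabla_1K(s,t)$ is $f_k(t)/n$. So the kernel
\[
J_k(s,t)=\nabla f_k(s)\cdot\nabla_1K(s,t)-\frac1nf_k(t)
\]
has mean zero in each variable, and \eqref{eq:gradH} gives
\[
D_k\sH=2\sigma_k+2E_k,\qquad E_k=\sum_{i,j=1}^n\big(J_k(X_i,X_j)-J_k(X_i,Y_j)\big).
\]
The terms $\sigma_k$ cancel, and we are left with
\begin{equation}\label{eq:ward}
D_k\sR=2T(f_k)-2\kappa E_k .
\end{equation}

\step{3}{The Taylor remainder}
By duality, $\frac1n\sum_{k\in\Lambda}|k|^{-4}T(f_k)^2$ is the supremum of $T(\psi)^2$ over the functions $\psi=\sum_{k\in\Lambda}\psi_kf_k$ with
\[
\int_Q|\nabla^2\psi|^2=n\sum_{k\in\Lambda}|k|^4\psi_k^2\le1.
\]
Fix such a $\psi$ and let $N(z)=\sup_{B(z,1)}|\nabla^2\psi|$. By the Sobolev embedding on unit balls, and because all frequencies are at most one,
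\[
\int_QN^2\les\sum_{j=0}^d\int_Q|\nabla^{2+j}\psi|^2\les1 .
\]
Let $\mathcal MN$ be the Hardy--Littlewood maximal function of $N$, and put $b_e=a_e+|v_e|\ge1$. If $z\in A_e$ and $w\in[x_e,y_e]$, then $N\ge|\nabla^2\psi(w)|$ on $B(w,1)\subseteq B(z,2b_e)$. Thus $|\nabla^2\psi(w)|\les b_e^d\,\mathcal MN(z)$. By Cauchy--Schwarz and the maximal inequality,
\[
|T(\psi)|\les\sum_eb_e^{d+2}\int_{A_e}\mathcal MN\les\Big(\sum_eb_e^{2d+4}\Big)^{1/2}.
\]
We use Proposition \ref{prop:edges} with $q=2d+4$, and the cells from \eqref{eq:cells} with $s=3d+4$. This gives
\begin{equation}\label{eq:T}
\frac1n\sum_{k\in\Lambda}|k|^{-4}\,\EE T(f_k)^2\les n\Theta^5 .
\end{equation}

\step{4}{The term $E_k$}
The variables $J_k(X_i,X_j)$, $i\ne j$, and $J_k(X_i,Y_j)$ are centred, and two of them are orthogonal unless they involve the same pair of points. By \eqref{eq:K}, their contribution to $E_k$ has second moment $\les n|k|^2\Theta$.

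On the diagonal, $J_k(s,s)=\frac12\nabla f_k(s)\cdot\nabla K_0(s)-f_k(s)/n$ is bounded by a multiple of $|k|$. So $\sum_iJ_k(X_i,X_i)$ has variance $\les n|k|^2$. Integration by parts shows that its mean is $\frac n2|k|^2\,\EE[(f_kK_0)(X_1)]$. By \eqref{eq:sums}, Bessel's inequality and \eqref{eq:K},
\[
\frac1n\sum_{k\in\Lambda}|k|^{-4}\,\EE E_k^2\les\Theta\sum_{k\in\Lambda}|k|^{-2}+n\,\EE K_0(X_1)^2\les n\Theta^2 .
\]
Together with \eqref{eq:ward} and \eqref{eq:T}, this bounds the second term in \eqref{eq:poincare}.
\end{proof}

\subsection{Limit laws}\label{sec:laws}
We return to the unit cube and prove Theorem \ref{thm:main}, except for the lower bound in (iii). Let $Z_i=(X_i,Y_i)$, $\lambda_m=\pi^2|m|^2$ and
\[
g_m(Z_i)=\frac{f_m(X_i)-f_m(Y_i)}{\sqrt2},\qquad S_m=\frac2n\sum_{i\ne j}g_m(Z_i)g_m(Z_j),\qquad m\ne0 .
\]
The $g_m$ are centred, orthonormal and uniformly bounded. Consequently the $S_m$ are centred and orthogonal, with $\EE S_m^2=8(1-1/n)$.

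Let $\sum'$ denote summation over $0<\pi|m|\le n^{1/d}$, and set
\[
h_n(z,z')=\sum\nolimits'\lambda_m^{-1}g_m(z)g_m(z').
\]
Then $\|h_n\|_\infty\les n^{1-2/d}\Theta$, and
\[
\cH_n=\frac2n\sum_{i=1}^nh_n(Z_i,Z_i)+\sum\nolimits'\lambda_m^{-1}S_m .
\]
The first term has variance $\les n^{1-4/d}\Theta^2$. Hence Theorem \ref{thm:coulomb} gives
\begin{equation}\label{eq:approx}
\EE\Big(\cC_n-\EE\cC_n-\kappa\sum\nolimits'\lambda_m^{-1}S_m\Big)^2\les n^{1-\frac4d}\Theta^5 ,
\end{equation}
while by orthogonality
\begin{equation}\label{eq:varS}
\Var\Big(\sum\nolimits'\lambda_m^{-1}S_m\Big)=8\Big(1-\frac1n\Big)\sum\nolimits'\lambda_m^{-2}.
\end{equation}

If $d\le3$, the error in \eqref{eq:approx} tends to zero and $\sum_{m\ne0}\lambda_m^{-2}<\infty$. The terms with $|m|>M$ thus have a sum which is small in $L^2$ for large $M$, uniformly in $n$. By the central limit theorem and the law of large numbers, $(S_m)_{|m|\le M}$ converges in law to $(2(\xi_m^2-1))_{|m|\le M}$. This proves (i).

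If $d=4$, the error in \eqref{eq:approx} is bounded. The unit sphere has area $2\pi^2$, so
\[
\sum\nolimits'\lambda_m^{-2}=\frac1{\pi^4}\cdot\frac{2\pi^2}{16}\log n^{1/4}+O(1)=\frac{\log n}{32\pi^2}+O(1).
\]
This gives the variance in (ii). Moreover,
\[
\EE h_n^2=\sum\nolimits'\lambda_m^{-2}\sim\log n,\qquad\EE\bar h_n^2=\sum\nolimits'\lambda_m^{-4}\les1,\qquad\EE h_n^4\le\|h_n\|_\infty^2\,\EE h_n^2\les n\log n .
\]
Theorem \ref{thm:hall} applies, and (ii) follows.

If $d\ge5$, then $\sum'\lambda_m^{-2}\les n^{1-4/d}$. The upper bound in (iii) follows from \eqref{eq:approx} and \eqref{eq:varS}.

\subsection{Lower bound for the variance}
We work again in $Q$, and show that $\Var\sC\ges n$ when $d\ge3$. This completes the proof of Theorem \ref{thm:main}. The idea is that spreading out a tight cluster of $\kappa+1$ red points lowers the cost on average.

Fix a small $\eps>0$, independent of $n$. Let $\vartheta:\R\to[0,1]$ be smooth, supported in $[1,4(\kappa+1)]$ and equal to one on $[2,3(\kappa+1)]$. Let $\chi:Q\to[0,1]$ be smooth, with $|\nabla\chi|\les1$, vanishing near $\partial Q$ and equal to one at distance at least one from $\partial Q$. For a set $I$ of $\kappa+1$ red labels put
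\[
w_I=\prod_{i\in I}\chi(X_i)\prod_{\{i,i'\}\subseteq I}\vartheta\big(|X_i-X_{i'}|/\eps\big).
\]
Then $N_\eps=\EE\sum_Iw_I\sim n\eps^{d\kappa}$. Define a vector field on $Q^n$ by
\[
V_i=\sum_{I\ni i}w_I\sum_{i'\in I}(X_i-X_{i'}).
\]
Its divergence is a sum over $I$ of centred functions of $(X_i)_{i\in I}$. They are bounded in terms of $\eps$, and vanish unless these points have diameter at most one. Only pairs of intersecting sets $I$ contribute to the second moment, so $\EE(\dive V)^2\les_\eps n$. Integrating by parts,
\begin{equation}\label{eq:ibp}
\Big(\EE\sum_i\nabla_i\sC\cdot V_i\Big)^2=\big(\EE[(\sC-\EE\sC)\dive V]\big)^2\les_\eps n\Var\sC .
\end{equation}

Let $I_0=\{1,\dots,\kappa+1\}$, and let $\widetilde\PP$ have density proportional to $w_{I_0}$ with respect to $\PP$. By \eqref{eq:grad} and symmetry,
\begin{equation}\label{eq:tilt}
-\EE\sum_i\nabla_i\sC\cdot V_i=2\kappa N_\eps\,\widetilde\EE\sum_{\{i,i'\}\subseteq I_0}\Big((\bar y_i-\bar y_{i'})\cdot(X_i-X_{i'})-|X_i-X_{i'}|^2\Big).
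\end{equation}
The scalar products are nonnegative by Lemma \ref{lem:opt}(i). We show that one of them is likely to be at least $\eps^{3/2}$.

Let $\gamma=1/(8\kappa d)$, and call an edge long if $|v_e|>\eps^{-\gamma}$. We have $\EE(\sum_{I\ni i}w_I)^2\les1$. So symmetry, Cauchy--Schwarz and \eqref{eq:moments} give
\[
\widetilde\PP(\text{a long edge meets }I_0)\les N_\eps^{-1}\,n^{1/2}\big(\EE\,\#\{\text{long edges}\}\big)^{1/2}\les\eps^{\gamma q/2-d\kappa}.
\]
We fix $q$ so large that the exponent is positive.

Under $\widetilde\PP$ the blue points are still i.i.d.\ uniform and independent of the red ones. Let $\theta$ be the direction of $X_i-X_{i'}$, for a pair in $I_0$. Consider two different sets of $\kappa$ blue points in $B(X_1,2\eps^{-\gamma})$ whose barycentres differ by at most $\eps^{1/2}$ in direction $\theta$. A point belonging to only one of the sets is confined, given the others, to a slab of width $2\kappa\eps^{1/2}$. The expected number of such pairs of sets is thus $\les\eps^{-2\kappa d\gamma}\eps^{1/2}=\eps^{1/4}$.

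For small $\eps$, with $\widetilde\PP$-probability at least $1/2$, no long edge meets $I_0$ and there is no such pair of sets for any $i,i'$. The $\kappa+1$ vertices of $I_0$ cannot all have the same neighbours, since blue vertices have degree $\kappa$. On this event, one of the scalar products in \eqref{eq:tilt} is therefore at least $\eps^{3/2}$. The expectation on the right of \eqref{eq:tilt} is then at least $\frac12\eps^{3/2}-C\eps^2$, which is positive for small $\eps$. Fixing such an $\eps$, we obtain $\Var\sC\ges n$ from \eqref{eq:ibp}. \qed

\subsection{The displacement field}\label{sec:flux}

\begin{proof}[Proof of Theorem \ref{thm:solution}(ii)]
We work in the unit cube. By reflection, $\psi$ is smooth up to the boundary, and $W_0=W-\nabla\psi$ is divergence free and tangent to the faces. By \ref{A2},
\[
\sum_ev_e\cdot\nabla\psi(x_e)=\kappa\sum_i\big(\psi(Y_i)-\psi(X_i)\big)+O(\cC_n),
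\]
and $\EE\cC_n=o(\sqrt n)$ by \eqref{eq:meancost}. It remains to show that $S=\sum_ev_e\cdot W_0(x_e)$ satisfies $\EE|S|=o(\sqrt n)$.

Move the red points along the flow of $W_0$ for a time $t$, and let $\cC_n^t$ be the new optimal cost. Keeping the same graph shows that
\[
\cC_n^t\le\cC_n-2tS+C_Wnt^2,\qquad|t|\le1 .
\]
The flow preserves the law of the sample, so \eqref{eq:approx} also holds for the moved points. For fixed $m$, the change in $S_m$ is $2/n$ times a sum over $i\ne j$ of a degenerate kernel which is $O(t)$ uniformly. Its $L^2$ norm is therefore $O(t)$. Truncating the series as in Section \ref{sec:laws}, we get $\EE|\cC_n^t-\cC_n|\to0$ whenever $n\to\infty$ and $t\to0$. Taking $t=\pm\tau/\sqrt n$ gives $\limsup_n\EE|S|/\sqrt n\le C_W\tau$, and $\tau>0$ is arbitrary.
\end{proof}

\section{Bounds for the edges of optimal solutions}\label{sec:edges}

We prove Proposition \ref{prop:edges}, working with the reflected configuration. We use two small parameters $\eps$ and $\delta$, to be chosen in this order, and set $\eta=\delta^9$. Implicit constants depend on neither of them, while $C_\eps$ may depend on $\eps$. We may assume $L\ge1/\eta$, since otherwise all edges have length at most $\sqrt d/\eta$ and the claim is trivial.

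\step{1}{A slowly varying radius}
Call a ball $B(z',R)$, $R>0$, \emph{heavy} if
\[
\sum_{x_e\in B(z',R)}|v_e|^2\ge\delta^2R^{d+2}.
\]
Call it \emph{irregular} if $z'$ is a red or blue point and $\eta R$ is the range of that point. Define
\[
r(z)=\sup\big\{R-10^{-3}|z-z'|:\ B(z',R)\text{ is heavy or irregular}\big\}.
\]
This function is $\Gamma$-invariant, $10^{-3}$-Lipschitz and bounded by a multiple of $L/\eta$. If a point has range $a$, then $r\ge a/(2\eta)$ at that point and on its cell. For every $z$ we deduce the following.
\begin{enumerate}[label=(r\arabic*)]
\item\label{r1} We have $r(z)\ge1/(2\eta)$, and $0.9\,r(z)\le r\le1.1\,r(z)$ on $B(z,100r(z))$.
\item\label{r2} If a point or its cell meets $B(z,100r(z))$, its range is at most $3\eta r(z)$. Hence a ball of radius $s\ge6\eta r(z)$ contained in $B(z,100r(z))$ has $\sim s^d$ points of each colour.
\item\label{r3} For every $R\ge r(z)$, we have $\sum_{x_e\in B(z,R)}|v_e|^2\le\delta^2R^{d+2}$.
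\end{enumerate}

We regard all objects as living on a torus whose period is a multiple of $2L$ larger than $10^3\sup r$. Unrestricted sums and integrals are over this torus. Let $\mathcal A$ be the sum of the $(q+d)$-th powers of all ranges. We claim that
\begin{equation}\label{eq:rq}
\int r^q\les\delta^{-2}\sum_er(x_e)^{q-2}|v_e|^2+\eta^{-q-d}\mathcal A .
\end{equation}
For each $z$ there is a heavy or irregular ball $B(z',R)$ with $r(z)\le2R$ and $|z-z'|\le10^3R$. Irregular balls account for the last term in \eqref{eq:rq}. If the ball is heavy and $2^j\le R<2^{j+1}$, then $r\ge2^{j-1}$ on it, so that
\[
\sum_{e:\ r(x_e)\ge2^{j-1},\ |x_e-z|\le C2^j}|v_e|^2\ge\delta^22^{j(d+2)},
\]
where the edges are counted in $\R^d$. By Fubini's theorem, the set of $z$ in a period that satisfy this has measure
\[
\les\delta^{-2}2^{-2j}\sum_{e:\ r(x_e)\ge2^{j-1}}|v_e|^2 .
\]
Multiplying by $2^{jq}$ and summing over $j$ proves \eqref{eq:rq}, because $q>2$.

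The rest of the proof shows that the first term on the right of \eqref{eq:rq} can be absorbed on the left.

\step{2}{Uniform bounds}
Let $\varphi$ and $\Phi$ be as in Lemma \ref{lem:opt}. We claim that, for small $\delta$,
\begin{equation}\label{eq:sup}
|v_e|\le r(x_e)\ \text{ for every edge},\qquad|\nabla\varphi|\le8r\ \text{ a.e.}
\end{equation}
Write $r=r(x_e)$ and suppose that $|v_e|>r$. Let $\theta=v_e/|v_e|$. Let $F$ be the set of edges of length at most $r/100$ whose red endpoint lies in $B(x_e+r\theta/2,r/100)$. By \ref{r2} and \ref{r3}, $|F|\ge(c-C\delta^2)r^d$ with $c\sim1$. Since $r,L\ges1/\eta$, Lemma \ref{lem:opt}(ii) applies to $F$.

The right-hand side of \eqref{eq:mono} is at least $-10^{-3}r^2$. On the other hand, $x_{e_2}-x_e$ is within $r/100$ of $r\theta/2$, and $y_{e_1}-y_e$ is within $r/50$ of $-(|v_e|-r/2)\theta$. So the left-hand side is at most $-r^2/5$, a contradiction.

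Next, let $z$ be a point of differentiability with $\nabla\varphi(z)\ne0$. Let $\theta$ be the direction of $\nabla\varphi(z)$ and $r=r(z)$. By \ref{r2} there is a red point $x_i\in B(z+r\theta,r/2)$. Monotonicity of $\partial\Phi$ gives
\[
\frac r2|\nabla\varphi(z)|\le\nabla\varphi(z)\cdot(x_i-z)\le(\bar y_i-z)\cdot(x_i-z)\le4r^2 ,
\]
which completes the proof of \eqref{eq:sup}.

\step{3}{Most edges follow the gradient}
Fix $z$ and write $r=r(z)$. We show that
\begin{equation}\label{eq:close}
\sum_{x_e\in B(z,10r)}\int_{A_e}|v_e-\nabla\varphi|\les\delta^3r^{d+1}.
\end{equation}
Set $t=\delta^3r$, $s=\delta^6r$ and $\omega(z')=\diam\partial\Phi(B(z',3t))$. Take an edge $e$ in the sum and a point of differentiability $z'\in A_e$. Choose a unit vector $\theta$ with $(y_e-\nabla\Phi(z'))\cdot\theta=|y_e-\nabla\Phi(z')|$.

Let $E$ be the set of edges with red endpoint in $B(x_e+t\theta,s)$. By \ref{r2}, $|E|\sim s^d$. By \eqref{eq:sup}, the blue endpoints of the edges in $E\cup\{e\}$ are within $3r$ of each other. Let
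\[
F=\{e'\in E:\ (y_{e'}-y_e)\cdot\theta<-9\delta^3r\}.
\]
For all $e_1,e_2\in F$,
\[
(x_{e_2}-x_e)\cdot(y_{e_1}-y_e)<-9rs+3rs\le-|x_{e_1}-x_{e_2}|\,|y_{e_1}-y_{e_2}| .
\]
Lemma \ref{lem:opt}(ii) thus forces $|F|<C_1(1+s/L)^d$. Since $s,L\ges\delta^{-3}$, this gives $|F|\les\delta^3|E|$. Hence the average of $(y_{e'}-y_e)\cdot\theta$ over $e'\in E$ is at least $-C\delta^3r$.

By \ref{A2}, the average of $y_{e'}$ over $E$ equals the average of $\bar y_i$ over the red points of $B(x_e+t\theta,s)$. This ball lies in $B(z',3t)$, so that average is within $\omega(z')$ of $\nabla\Phi(z')$. We conclude that
\[
|v_e-\nabla\varphi(z')|\le|y_e-\nabla\Phi(z')|+|x_e-z'|\le\omega(z')+C\delta^3r .
\]
Testing $\Delta\Phi=d+\Delta\varphi$ against a cutoff and using \eqref{eq:sup}, we find $\Delta\Phi(B(z,12r))\les r^d$. Lemma \ref{lem:convex} and Fubini's theorem then give $\int_{B(z,11r)}\omega\les tr^d$. This proves \eqref{eq:close}.

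For $e=(i,j)$ write $u_e=u_i$, which is the average of $v_{e'}$ over the edges $e'$ at $i$. All vectors in \eqref{eq:close} have size $\les r$. Using also \ref{r3}, we obtain
\begin{equation}\label{eq:close2}
\sum_{x_e\in B(z,10r)}|v_e-u_e|^2\les\delta^3r^{d+2},\qquad\int_{B(z,9r)}|\nabla\varphi|^2\les\delta^2r^{d+2}.
\end{equation}

\step{4}{The potential is almost harmonic}
Choose a maximal family of points $z_k$ such that the balls $B(z_k,r_k/5)$ are disjoint, where $r_k=r(z_k)$. The balls $B_k=B(z_k,r_k)$ cover the torus, the balls $10B_k$ have bounded overlap, and $\sum_kr_k^{q+d}\sim\int r^q$.

Let $\zeta$ be Lipschitz on the torus. By \ref{A2}, and since both systems of cells are partitions,
\[
\sum_e\big(\zeta(y_e)-\zeta(x_e)\big)=\kappa\sum_j\int_{A_j'}\big(\zeta(y_j)-\zeta\big)-\kappa\sum_i\int_{A_i}\big(\zeta(x_i)-\zeta\big).
\]
It follows from \ref{r2} that
\begin{equation}\label{eq:balance}
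\Big|\sum_e\big(\zeta(y_e)-\zeta(x_e)\big)\Big|\les\eta\sum_kr_k^{d+1}\Lip(\zeta;2B_k).
\end{equation}
If $\zeta$ is smooth, $x_e\in B_k$ and $z\in A_e$, then
\[
|\zeta(y_e)-\zeta(x_e)-\nabla\varphi(z)\cdot\nabla\zeta(z)|\le|v_e-\nabla\varphi(z)|\sup_{3B_k}|\nabla\zeta|+|v_e|(|v_e|+a_e)\sup_{3B_k}|\nabla^2\zeta| .
\]
Integrate over $A_e$ and sum over $e$. By \eqref{eq:close}, \ref{r2}, \ref{r3} and \eqref{eq:balance},
\begin{equation}\label{eq:harmonic}
\Big|\int\nabla\varphi\cdot\nabla\zeta\Big|\les\delta^2\sum_kr_k^{d+1}\sup_{3B_k}\big(|\nabla\zeta|+r_k|\nabla^2\zeta|\big).
\end{equation}

\step{5}{A Caccioppoli inequality}
Let $\varrho_k$ be a standard even mollifier at scale $\eps r_k$, and $\varphi_k=\varrho_k*\varphi$. We show that
\begin{equation}\label{eq:cacc}
\sum_{x_e\in B_k}|v_e|^2\les(\eps\delta^2+\delta^3)r_k^{d+2}+\delta r_k^{1+d/2}\|\nabla\varphi_k\|_{L^2(7B_k)} .
\end{equation}
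Since $x_e+u_e\in\partial\Phi(x_e)$,
\begin{equation}\label{eq:gain}
\varphi(y_e)-\varphi(x_e)\ge u_e\cdot v_e-\frac12|v_e|^2\ge\frac14|v_e|^2-|v_e-u_e|^2 .
\end{equation}
Let $c_k$ be the mean of $\varphi_k$ on $7B_k$. Let $0\le\chi\le1$ equal one on $3B_k$ and vanish outside $4B_k$, with $|\nabla\chi|\les1/r_k$. By \eqref{eq:sup}, the function $\zeta=\chi(\varphi-c_k)$ has Lipschitz constant $\les r_k$. We apply \eqref{eq:balance} to it, writing
\[
\zeta(y_e)-\zeta(x_e)=\chi(y_e)\big(\varphi(y_e)-\varphi(x_e)\big)+\big(\chi(y_e)-\chi(x_e)\big)\big(\varphi(x_e)-c_k\big).
\]
By \eqref{eq:sup} and the Lipschitz bound on $r$, only edges with $x_e\in6B_k$ contribute, and $\chi(y_e)=1$ if $x_e\in B_k$. So \eqref{eq:gain} and \eqref{eq:close2} yield
\[
\sum_{x_e\in B_k}|v_e|^2\les\delta^3r_k^{d+2}+\frac1{r_k}\sum_{x_e\in6B_k}|v_e|\,|\varphi(x_e)-c_k| .
\]
On $A_e$ we have $|\varphi-\varphi(x_e)|\les\eta r_k^2$. By Cauchy--Schwarz and \ref{r3}, the last term is therefore
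\[
\les\delta r_k^{d/2}\|\varphi-c_k\|_{L^2(7B_k)}+\delta\eta\,r_k^{d+2}.
\]
Finally, Poincar\'e's inequality and the standard estimate for mollifications give
\[
\|\varphi-c_k\|_{L^2(7B_k)}\les\eps r_k\|\nabla\varphi\|_{L^2(8B_k)}+r_k\|\nabla\varphi_k\|_{L^2(7B_k)} .
\]
With the second bound in \eqref{eq:close2}, this proves \eqref{eq:cacc}.

\step{6}{Duality and conclusion}
Choose vector fields $w_k$ supported in $7B_k$ such that
\[
\|w_k\|_{L^2}=r_k^{d/2},\qquad\int\nabla\varphi_k\cdot w_k=r_k^{d/2}\|\nabla\varphi_k\|_{L^2(7B_k)}.
\]
The smooth field $W=\sum_kr_k^{q-1}\varrho_k*w_k$ satisfies $|\nabla^jW|\le C_\eps r^{q-1-j}$ for $j=0,1,2$. Solve $\Delta\zeta=\dive W$ on the torus. Then
\begin{equation}\label{eq:dual}
\sum_kr_k^{q-1+d/2}\|\nabla\varphi_k\|_{L^2(7B_k)}=\int\nabla\varphi\cdot W=\int\nabla\varphi\cdot\nabla\zeta .
\end{equation}
Let $q'=q/(q-1)$. The Calder\'on--Zygmund inequality, whose constant does not depend on the period, gives
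\[
\|\nabla\zeta\|_{L^{q'}}\les\|W\|_{L^{q'}}\le C_\eps\|r\|_{L^q}^{q-1}.
\]
The interior gradient estimate for the Poisson equation, applied to the components of $\nabla\zeta$, gives
\[
\sup_{3B_k}\big(|\nabla\zeta|+r_k|\nabla^2\zeta|\big)\les r_k^{-d}\int_{4B_k}|\nabla\zeta|+C_\eps r_k^{q-1}.
\]
By \eqref{eq:harmonic} and H\"older's inequality, the quantity in \eqref{eq:dual} is thus at most $C_\eps\delta^2\int r^q$.

We now multiply \eqref{eq:cacc} by $r_k^{q-2}$ and sum over $k$, to find
\[
\sum_er(x_e)^{q-2}|v_e|^2\les(\eps+C_\eps\delta)\,\delta^2\int r^q .
\]
Insert this in \eqref{eq:rq}, and fix first $\eps$ and then $\delta$ small enough, depending only on $d$, $q$ and $\pP$. As $\int r^q$ is finite, we obtain $\int r^q\les\eta^{-q-d}\mathcal A$. By \eqref{eq:sup} and \ref{r2},
\[
\sum_e|v_e|^q\le\sum_er(x_e)^q\les\sum_kr_k^{q+d}\les\eta^{-q-d}\mathcal A .
\]
Dividing by the number of copies of $Q$ in the torus proves Proposition \ref{prop:edges}. \qed

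\end{document}
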